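# Bayesian composite quantile regression can miss the root-n rate: exact posterior rates for the regression coefficient

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bayesian composite quantile regression models the error of a linear regression by a finite mixture of asymmetric Laplace densities. We study the posterior of the regression coefficient under standard priors, including a prior on the number of components, when the true error density is not such a mixture. The covariates are bounded and centered, and one of them has a smooth density. The errors are independent of the covariates and have a smooth, light-tailed density on $(0,\infty)$ that vanishes like $y^{a-1}$ at zero, as gamma and Weibull densities do. For $a>2$ the Fisher information is finite and least squares is root-$n$ consistent. For $a\ge 5/2$ we prove that the posterior rate is exactly $n^{-\min\{1/2,\,(7a-4)/(10a+8)\}}$, up to logarithmic factors. For every $2<a<4$ the rate is polynomially slower than root-$n$, and both the coverage of highest posterior density sets and the Bayes factor for the true value tend to zero. With one covariate and $5/2\le a<4$, the posterior mean and median have the same slow rate, and the coverage of equal-tailed intervals tends to zero.

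**KEYWORDS** Composite quantile regression; convergence rates; lower bounds; credible sets; overfitting

## 1. Introduction

Quantile regression (Koenker 2005) fits a conditional quantile of level $\tau$ by minimizing the check loss $\rho_\tau(y)=|\tau-1(y\le0)||y|$. When the errors are independent of the covariates, all conditional quantiles have the same slope. Composite quantile regression (CQR) uses this by solving

$$\min_{\theta_1,\dots,\theta_k,\beta}\ \sum_{j=1}^k w_j\sum_{i=1}^n\rho_{\tau_j}(Y_i-\theta_j-x_i^T\beta).\tag{1}$$

Its appeal rests on a guarantee. Under regularity conditions the estimator is root-$n$ consistent, and with many equally weighted levels its efficiency relative to least squares is at least 70% (Zou and Yuan 2008).

Bayesian composite quantile regression (BCQR), due to Huang and Chen (2015), gives the error $Y_i-x_i^T\beta$ a mixture of asymmetric Laplace densities (ALD),

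$$f(y)=\sum_{j=1}^k w_j\psi_{\sigma,\tau_j}(y-\theta_j),\qquad \psi_{\sigma,\tau}(y)=\frac{\tau(1-\tau)}{\sigma}e^{-\rho_\tau(y/\sigma)}.\tag{2}$$

The negative log-likelihood of (2) is not the criterion (1), so BCQR needs its own theory. Arnroth and Jin (2025) added a prior on $k$ and obtained the Hellinger rate $n^{-1/2}\log n$ when the true density has the form (2). As the open problem most important for applications, they named posterior inference on $\beta$ under more realistic error distributions. For a single ALD, Sriram, Ramamoorthi, and Ghosh (2013) had shown that the posterior of $\beta$ tolerates such misspecification.

This article solves the rate problem for a class of smooth, light-tailed error densities that vanish like $y^{a-1}$ at an endpoint. The covariates are bounded and centered, and one has a smooth density. For $a\ge5/2$, the posterior of $\beta$ lies at distance

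$$r_n=\max\big\{n^{-1/2},\ n^{-(7a-4)/(10a+8)}\big\}\tag{3}$$

from the truth, up to logarithmic factors. For chi-square errors, $a$ is half the degrees of freedom, and the rates are as follows.

| Degrees of freedom | 5 | 6 | 7 | 8 or more |
|---|---|---|---|---|
| $r_n$ | $n^{-9/22}$ | $n^{-17/38}$ | $n^{-41/86}$ | $n^{-1/2}$ |

Thus the guarantee that motivates CQR does not extend to BCQR. The failure occurs although the Fisher information is finite, efficient adaptive estimators exist (Bickel 1982), and the posterior recovers the error density faster than $n^{-1/4}$.

Earlier work on Laplace mixtures concerns the density, the mixing distribution and the scale (Scricciolo 2011; Gao and van der Vaart 2016; Bariletto et al. 2026). For regression coefficients, Chae, Kim, and Kleijn (2019) proved a Bernstein–von Mises theorem for symmetric errors, covering normal mixture priors. Bickel and Kleijn (2012) give general theory. Known failures of semiparametric posteriors include the inconsistent location estimates of Diaconis and Freedman (1986), and the biases studied by Castillo (2012), Rivoirard and Rousseau (2012), Ritov et al. (2014) and Castillo and Rousseau (2015). The failure found here comes from random fluctuations of the integrated likelihood, which are caused by overfitting. We know of no earlier exact rate slower than root-$n$ for a linear regression coefficient under a mixture prior on the error density.

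Section 2 fixes the model and assumptions. Section 3 states the results, and Section 4 discusses them. All proofs are in the Supplemental, which follows the references.

## 2. Preliminaries

We observe $\mathcal D_n=\{(Y_i,x_i):i\le n\}$, where

$$Y_i=x_i^T\beta_0+e_i,\qquad \beta_0\in\mathbb R^p.$$

The pairs $(x_i,e_i)$ are i.i.d., $x_i$ is independent of $e_i$, and $p$ is fixed. The letters $c,C$ denote positive constants that may change between occurrences. We write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

Fix $0<\underline\tau\le\overline\tau<1$. The prior $\Pi$ is the hierarchy of Arnroth and Jin (2025):

- $k\sim\rho$, $\sigma\sim G$ and $\beta\sim W$ are independent.
- Given $k$, the levels $\tau_1,\dots,\tau_k$ are equally spaced on $[\underline\tau,\overline\tau]$.
- Given $k$, the atoms $\theta_j$ are i.i.d. from $\Pi_\theta$, and independently the weights $(w_1,\dots,w_k)$ are Dirichlet distributed.
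- The errors have density (2).

The choice $\underline\tau=\overline\tau$ is their fixed asymmetry model, and $\underline\tau<\overline\tau$ is their structured asymmetry model. Our results cover both. The conditions on the prior are essentially theirs, with lower bounds added so that densities outside the model can be approximated.

**(A)** $G$ has a density that is at least $ce^{-C/s}$ for $s\in(0,1]$. Moreover $G(s)\le C\exp(-cs^{-c})$ and $1-G(s)\le Cs^{-c}$.

**(B)** $W$ is supported on a cube $[-B,B]^p$ with $\beta_0$ in its interior. It has a bounded density that is continuous and positive at $\beta_0$.

**(C)** We have $e^{-Ck\log(k+1)}\le\rho(k)\le Ce^{-ck}$, and all Dirichlet parameters lie in $[c,C]$. The law $\Pi_\theta$ has a density that is at least $c\exp(-C|\theta|^C)$, and $\Pi_\theta(|\theta|>t)\le C\exp(-ct^c)$.

An inverse gamma $G$, a uniform $W$, a geometric or shifted Poisson $\rho$, uniform weights and a normal $\Pi_\theta$ satisfy these conditions. On the data we assume the following.

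**(D)** The covariate $x$ is bounded, $Ex=0$, and $\Sigma=Exx^T$ is nonsingular. Its first coordinate $z$ has a density $q$ that is positive and twice continuously differentiable on a compact interval, and zero outside it.

**(E)** The error density is $f_0(y)=y^{a-1}e^{-V(y)}1(y>0)$ with $a>2$. Here $V\in C^2[0,\infty)$, $V(y)\ge cy-C$, and $|V'(y)|+|V''(y)|\le C(1+y)^C$.

Condition (E) covers the gamma and Weibull distributions with shape $a>2$.

## 3. Posterior of the regression coefficient

### 3.1. Exact rate

The main result gives matching upper and lower bounds.

**Theorem 1.** *Assume (A)–(E) with $a\ge5/2$, and define $r_n$ by (3). There is a constant $C$ such that*

$$\Pi\big(r_n(\log n)^{-C}\le|\beta-\beta_0|\le r_n(\log n)^C\,\big|\,\mathcal D_n\big)\to1\quad\text{in probability.}$$

The proof is in Section S.7.

**Remark.** The exponent has a short heuristic explanation. Fitting the endpoint to accuracy $\varepsilon$ forces $\sigma\approx\varepsilon^{2/a}$. An ALD mixture is convex between its atoms, so fitting the interior to the same accuracy takes $k\approx1/(\sigma\sqrt\varepsilon)$ components. Balancing $k$ against $n\varepsilon^2$ gives $k\approx n^{(a+4)/(5a+4)}$.

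These components also fit noise. The resulting gain in log-likelihood fluctuates by $\sqrt k$ when $\beta$ moves by $1/k$, so it has a random slope of order $k^{3/2}$. Against a curvature of order $n$, this moves the posterior by $k^{3/2}/n$, which is the second term in (3).

### 3.2. Credible sets and point estimates

The next result covers the whole range $2<a<4$. Put $\underline r_n=\min(r_n,n^{-1/a})$. In this range $\sqrt n\,\underline r_n$ is a positive power of $n$. Also $\underline r_n=r_n$ when $7a^2-14a-8\ge0$, and so in particular when $a\ge5/2$.

**Theorem 2.** *Assume (A)–(E) with $2<a<4$. There are $c,C>0$ such that the following hold w.h.p.*

*(i) $\Pi\big(|\beta-\beta_0|\le\underline r_n(\log n)^{-C}\mid\mathcal D_n\big)\le\exp(-n^c)$.*

*(ii) The Bayes factor for the true hypothesis $\beta=\beta_0$ against $\beta\sim W$, with the same prior on $f$ under both, is at most $\exp(-n^c)$.*

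*(iii) The highest posterior density set for $\beta$ of any fixed level in $(0,1)$ does not contain $\beta_0$.*

With one covariate, the posterior settles on one side of the truth.

**Theorem 3.** *Assume (A)–(E) with $p=1$ and $5/2\le a<4$. There are $c,C>0$ such that, w.h.p., one of the two intervals*

$$\beta_0\pm\big[r_n(\log n)^{-C},\ r_n(\log n)^C\big]$$

*has posterior probability at least $1-\exp(-n^c)$. Consequently, w.h.p. the posterior mean and median are at distance $r_n$ from $\beta_0$, up to logarithmic factors. Equal-tailed credible intervals of any fixed level have coverage tending to zero.*

Both theorems are proved in Section S.7.

## 4. Discussion

In the setting of Theorem 3, the posterior mean of BCQR has asymptotic efficiency zero relative to least squares. Taking $\beta_0=0$ in Theorem 2(ii) shows that BCQR can also report overwhelming evidence for covariates that are independent of the response. A good Hellinger rate therefore does not by itself justify inference on $\beta$.

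Two features of the model drive the proof. The scale is shared, so the endpoint forces narrow components everywhere. The kernel has a kink, so narrow components must be very numerous to reproduce a smooth density. This suggests smooth kernels or component-specific scales as remedies, but we have not analyzed them.

Some questions are not settled here. For $2<a<5/2$ we give a lower bound but not the exact rate. For $a\ge4$ we determine the exponent and make no claim about coverage. The lower bounds for $a<4$ use a continuous covariate, and we have not optimized the powers of $\log n$.

## References

Arnroth, L., and S. Jin. 2025. Posterior rates of convergence for composite quantile regression. *Communications in Statistics - Theory and Methods* 54 (17):5460–9.

Bariletto, N., D. Le, A. Rinaldo, and N. Ho. 2026. Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

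Bickel, P. J. 1982. On adaptive estimation. *The Annals of Statistics* 10:647–71.

Bickel, P. J., and B. J. K. Kleijn. 2012. The semiparametric Bernstein–von Mises theorem. *The Annals of Statistics* 40:206–37.

Castillo, I. 2012. Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhyā A* 74:194–221.

Castillo, I., and J. Rousseau. 2015. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *The Annals of Statistics* 43:2353–83.

Chae, M., Y. Kim, and B. J. K. Kleijn. 2019. The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statistica Sinica* 29:1465–87.

Chatterjee, S. 2019. A general method for lower bounds on fluctuations of random variables. *The Annals of Probability* 47:2140–71.

Diaconis, P., and D. Freedman. 1986. On inconsistent Bayes estimates of location. *The Annals of Statistics* 14:68–87.

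Gao, F., and A. van der Vaart. 2016. Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. *Electronic Journal of Statistics* 10:608–27.

Ghosal, S., J. K. Ghosh, and A. van der Vaart. 2000. Convergence rates of posterior distributions. *The Annals of Statistics* 28:500–31.

Ghosal, S., and A. van der Vaart. 2001. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics* 29:1233–63.

Huang, H., and Z. Chen. 2015. Bayesian composite quantile regression. *Journal of Statistical Computation and Simulation* 85:3744–54.

Koenker, R. 2005. *Quantile regression*. New York, NY: Cambridge University Press.

Ritov, Y., P. J. Bickel, A. C. Gamst, and B. J. K. Kleijn. 2014. The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science* 29:619–39.

Rivoirard, V., and J. Rousseau. 2012. Bernstein–von Mises theorem for linear functionals of the density. *The Annals of Statistics* 40:1489–523.

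Scricciolo, C. 2011. Posterior rates of convergence for Dirichlet mixtures of exponential power densities. *Electronic Journal of Statistics* 5:270–308.

Sriram, K., R. V. Ramamoorthi, and P. Ghosh. 2013. Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density. *Bayesian Analysis* 8:479–504.

Stein, C. 1986. *Approximate computation of expectations*. Hayward, CA: Institute of Mathematical Statistics.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12:389–434.

Zou, H., and M. Yuan. 2008. Composite quantile regression and the oracle model selection theory. *The Annals of Statistics* 36:1108–26.

## Supplemental

Lemmas 1 and 2 describe the mixtures that carry the posterior, and Lemma 3 gives the upper bound. The lower bound has three steps. The posterior overfits (Lemma 4). Hence the integrated likelihood fluctuates strongly in $\beta$ (Lemma 5). The fluctuations are nearly stationary (Lemma 6), so they cannot favor $\beta_0$.

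### S.1. Notation and tools

Let $L=\log n$ and $T=L^2$. We write $X\lesssim Y$ for $X\le CY$, and $X\preceq Y$ for $X\le L^CY$, always for large $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-j})$ for every $j$. For example, $\max_ie_i\le T$ w.o.p.

Define

$$\sigma_n=n^{-4/(5a+4)},\qquad \varepsilon_n=\sigma_n^{a/2},\qquad \delta_n=\sigma_n\varepsilon_n^{1/2},\qquad K_n=1/\delta_n=n\varepsilon_n^2,$$

and put $R_n=\sqrt n\,r_n$ and $\gamma_n=\sigma_n^{-2}n^{-1/2}$. Then $\gamma_n\le R_n$, and

$$\varepsilon_n/\delta_n=\delta_n/\sigma_n^2=(K_n^3/n)^{1/2}\le R_n,\quad\text{with equality if }a\le4.\tag{S1}$$

The ratios $\varepsilon_n/\sigma_n$ and $\delta_n/\sigma_n$ are negative powers of $n$. So is $\gamma_n$ when $a>12/5$. A *grid interval* is an interval $[j\delta_n,(j+1)\delta_n)$ with $j\in\mathbb Z$.

Let $P_f$ be the law with density $f$, and let $s_f=f'/f$. For $f_0$ we write $P_0$ and $s_0(y)=(a-1)/y-V'(y)$. Since $a>2$, the quantities $\mathcal I_0=\int s_0^2f_0$, $\int|s_0'|f_0$, $\|f_0'\|_\infty$ and $\|f_0''\|_1$ are finite. Also $d_H(f_0(\cdot+t),f_0)\asymp|t|$ for bounded $t$.

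Put $c_0=\min(\underline\tau,1-\overline\tau)$. The kernel satisfies $\psi_{\sigma,\tau}(y)\le\sigma^{-1}e^{-c_0|y|/\sigma}$. With $\delta_0$ the Dirac measure at zero, it also satisfies

$$\sigma^2\psi_{\sigma,\tau}''=\{\tau-1(y\le0)\}^2\psi_{\sigma,\tau}-\tau(1-\tau)\delta_0.\tag{S2}$$

Hence every mixture (2) obeys

$$|s_f|\le\sigma^{-1},\qquad f''\le\sigma^{-2}f,\qquad s_f'\le\sigma^{-2},\tag{S3}$$

the last two as measures. So the total variation of $s_f$ on an interval $I$ satisfies $\mathrm{TV}_I(s_f)\le2|I|\sigma^{-2}+2\sigma^{-1}$.

**A maximal inequality.** Let $(\phi_i,y_i)$ be i.i.d. real pairs, let $I$ be an interval, and put

$$U_I=\sup_y\Big|\sum_i\big\{\phi_i1(y_i\in I,\,y_i\le y)-E[\phi_i1(y_i\in I,\,y_i\le y)]\big\}\Big|.$$

Symmetrize, order the terms by $y_i$, and apply the inequalities of Doob and Khintchine. This gives $\|U_I\|_j\lesssim\sqrt j\,\|(\sum_i\phi_i^21_I(y_i))^{1/2}\|_j$ for $j\ge2$. Therefore

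$$U_I\preceq\{nE[\phi_1^21_I(y_1)]+1\}^{1/2}.\tag{S4}$$

This holds in expectation, by taking $j=2$. If $|\phi_i|\le C$ it also holds w.o.p., by taking $j=L^2$. Integration by parts gives, for all $f$ at once,

$$\Big|\sum_i\big\{\phi_i(s_f1_I)(y_i)-E[\phi_i(s_f1_I)(y_i)]\big\}\Big|\le\big\{\sup\nolimits_I|s_f|+\mathrm{TV}_I(s_f)\big\}U_I.\tag{S5}$$

**A contraction theorem.** We use Theorem 2.1 of Ghosal, Ghosh, and van der Vaart (2000), in the two-rate form of Ghosal and van der Vaart (2001), with the exponential bound that its proof gives. Let $\tilde\epsilon\le\epsilon\to0$ and $n\tilde\epsilon^2\to\infty$. Suppose that:

- the prior gives mass at least $e^{-n\tilde\epsilon^2}$ to densities whose log-likelihood ratio has first and second moments at most $\tilde\epsilon^2$ under the truth;
- a set $\mathcal P_n$ has Hellinger $\epsilon$-entropy at most $n\epsilon^2$, and $\Pi(\mathcal P_n^c)\le e^{-5n\tilde\epsilon^2}$.

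Then, w.h.p., the posterior gives mass at least $1-e^{-n\tilde\epsilon^2}$ to the members of $\mathcal P_n$ within Hellinger distance $C\epsilon$ of the truth.

### S.2. The mixtures that carry the posterior

We identify $f$ with its parameters $(k,\sigma,\theta,w)$.

**Lemma 1.** *There is a constant $C_0$ with the following property. Put $\bar\varepsilon=\varepsilon_nL^{C_0}$, $\bar K=K_nL^{C_0}$ and*

$$S=\{f:\ k\le\bar K,\ d_H(f,f_0)\le\bar\varepsilon\}.$$

*Then w.h.p. $\Pi(f\in S,\ |\beta-\beta_0|\le\bar\varepsilon\mid\mathcal D_n)\ge1-e^{-K_n}$. The same holds if $W$ is replaced by the point mass at $\beta_0$.*

*Proof.* In Steps 1–3, $\sigma=\sigma_n$ and $\kappa>0$ is a small constant.

*Step 1: removing the endpoint.* Let $g=f_0$ on $[M\sigma,T]$, where $M=M(\kappa)$ is large. Continue $\log g$ to the left along its tangent. Continue it to the right with second derivative $-\kappa/\sigma^2$ until the slope is $-\kappa/\sigma$, and linearly after that. Then

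$$|(\log g)'|\le\kappa/\sigma,\qquad|(\log g)''|\le\kappa/\sigma^2,\qquad\|g-f_0\|_1\lesssim\sigma^a=\varepsilon_n^2,$$

and $f_0\lesssim g$ on $[0,T]$.

*Step 2: an exact representation.* Take $k_1\asymp T/\delta_n$ equally spaced atoms $\theta_j$ running from $-1$ to $T+1$. Take $k\asymp k_1/\kappa$ such that the first $k_1$ levels are within $\kappa$ of $\underline\tau$. Let $\tau(\cdot)$ be affine on $[-1,T+1]$ with $\tau(\theta_j)=\tau_j$, and constant on either side. Define

$$\mathcal Kw(y)=\int w(\theta)\psi_{\sigma,\tau(\theta)}(y-\theta)\,d\theta,\qquad \mathcal L=\Big(1+\frac{\sigma}{\underline\tau}\frac d{dy}\Big)\Big(1-\frac{\sigma}{1-\underline\tau}\frac d{dy}\Big).$$

If $|\tau-\underline\tau|\le\kappa$, differentiation gives $\mathcal L\psi_{\sigma,\tau}=\{1+O(\kappa)\}\delta_0+O(\kappa)\psi_{\sigma,\tau}$. Since $g(\theta)\le g(y)e^{\kappa|y-\theta|/\sigma}$, the operator $\mathcal{LK}$ is within $O(\kappa)$ of the identity for the norm $\|w/g\|_\infty$. Also $\mathcal Lg=\{1+O(\kappa)\}g$.

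For small $\kappa$, a Neumann series gives $w$ with $g/2\le w\le2g$ and $\mathcal{LK}w=\mathcal Lg$. No nonzero bounded function is annihilated by $\mathcal L$, so $\mathcal Kw=g$.

*Step 3: discretization.* On $[-1,T+1]$, replace $\theta\mapsto\psi_{\sigma,\tau(\theta)}(y-\theta)$ by its linear interpolant at the atoms. The integral over this interval becomes a nonnegative combination of the $\psi_{\sigma,\tau_j}(y-\theta_j)$.

The second derivative in $\theta$ consists of a point mass $O(\sigma^{-2})$ at $y$ and a density $O(\sigma^{-3}e^{-c_0|y-\theta|/(2\sigma)})$. So the replacement changes the integral by at most $C(\delta_n/\sigma)^2g(y)=C\varepsilon_ng(y)$. The contribution of $\theta\notin[-1,T+1]$ has total mass at most $e^{-c/\sigma}$, and is at most $e^{-c/\sigma}g$ on $[0,T]$.

Drop that contribution, normalize, and give the other components weight zero and location zero. We obtain a mixture $f^*$, with weights $w^*$, such that $d_H(f^*,f_0)\lesssim\varepsilon_n$ and $f_0\lesssim f^*$ on $[0,T]$.

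*Step 4: prior mass.* Let $\beta$, $\log\sigma$ and the atoms vary within $n^{-2}$ of $\beta_0$ and the values above. Let the weights be $(1-n^{-2})w^*+n^{-2}w'$, where $w'$ is a probability vector with entries at least $1/(2k)$. By (A)–(C), this set has prior mass at least $\exp(-K_nL^C)$.

On this set, $\tilde f=f(\cdot-x^T(\beta-\beta_0))$ has the two properties of $f^*$ just stated, uniformly in $x$. Where $f_0\le C\tilde f$, both $f_0\log(f_0/\tilde f)-f_0+\tilde f$ and $f_0\log^2(f_0/\tilde f)$ are $\lesssim(f_0^{1/2}-\tilde f^{1/2})^2$. Elsewhere $y>T$ and $0<\log(f_0/\tilde f)\lesssim y/\sigma_n$, which contributes $o(1/n)$. So both moments of the log-likelihood ratio are $O(\varepsilon_n^2)$.

*Step 5: contraction.* For large $C'$, define $\mathcal P_n$ by $k\le K_nL^{C'}$, $\max_j|\theta_j|\le n^{C'}$ and $n^{-C'}\le\sigma\le e^n$. Its complement has prior mass at most $\exp(-cK_nL^{C'})$. On $\mathcal P_n$ the density of an observation is $L_1$-Lipschitz in $(w,\theta,\log\sigma,\beta)$, with a constant polynomial in $n$. So the entropy of $\mathcal P_n$ at radius $\varepsilon_n$ is $\preceq K_n$.

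The contraction theorem now confines the posterior to $k\le K_nL^{C'}$ and $E_xd_H^2(f,f_0(\cdot+x^Tu))\preceq\varepsilon_n^2$, where $u=\beta-\beta_0$. For an independent copy $x'$ of $x$, the triangle inequality gives

$$|u|^2\lesssim E\,d_H^2\big(f_0(\cdot+x^Tu),f_0(\cdot+x'^Tu)\big)\preceq\varepsilon_n^2.$$

Hence also $d_H(f,f_0)\preceq\varepsilon_n$. The argument applies unchanged when $\beta=\beta_0$ is known. ∎

Put $J=[1,4]$ and $\lambda_f=\log(f/f_0)$. For an integer $m$, divide $[2,3]$ into $m$ equal *cells*. The *core* of a cell is its middle third. Let $\omega_l$ be the total weight of the atoms in the $l$th core.

**Lemma 2.** *The following hold uniformly over $f\in S$.*

*(a) $\sigma_n\preceq\sigma\preceq\sigma_n$.*

*(b) There is $c_1>0$ such that, for every $m$, the fraction of cells with $\omega_l<c_1/m$ is $\lesssim(1+\sigma^2m^2)\bar\varepsilon$.*

*(c) $\sup_J|\lambda_f|\to0$ and $\|\lambda_f\|_{L_2(J)}\preceq\varepsilon_n$.*

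*(d) $\sum_IP_f(I)\sup_Is_f^2\preceq R_n^2$, where the sum is over grid intervals. In particular $\|s_f\|_{L_2(J)}\preceq R_n$.*

*(e) $\int s_f(y-t)f_0'(y)\,dy\to\mathcal I_0$, uniformly in $|t|\le C\bar\varepsilon$.*

*Proof.* (a), (b). We have $P_f(-\infty,0]\le\bar\varepsilon^2$. By (S3), $P_f[0,\sigma]\lesssim P_f[-\sigma,0]$. Hence $P_0[0,\sigma]\lesssim\bar\varepsilon^2$, which gives $\sigma\preceq\sigma_n$.

Take a smooth $0\le\zeta\le1$ supported in the $l$th core, with $\int\zeta\gtrsim1/m$ and $|\zeta''|\lesssim m^2$. Let $d_l$ be the integral of $|f-f_0|$ over the cell. By (S2), and since $\sigma\to0$,

$$\omega_l\ge c_0^2\int f\zeta-\sigma^2\int f\zeta''\ge\frac{2c_1}m-C(1+\sigma^2m^2)d_l.$$

As $\sum_ld_l\le2\bar\varepsilon$, this proves (b). For $m=2\lceil\bar K\rceil$, at least half of the cores are empty. So $\sigma^2\bar K^2\bar\varepsilon\gtrsim1$, which gives $\sigma_n\preceq\sigma$.

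(c) The function $\lambda_f$ is $(2/\sigma)$-Lipschitz on $J$. Hence $\sigma\min(1,\sup_J|\lambda_f|)^3\lesssim\bar\varepsilon^2$, and the supremum tends to zero. The $L_2$ bound then follows from the Hellinger bound.

(d) Put $h=\sqrt f$ and $h_0=\sqrt{f_0}$. By (S3), $h''\le h/(2\sigma^2)$. Let $I^+$ be the union of $I$ and its two neighbors. On $I^+$, $h$ varies by at most a constant factor.

For $y\in I$, the value $h'(y)$ therefore lies between smooth averages of $h'$ over the right and left neighbors, up to an error $C\delta_n\sigma^{-2}\sup_Ih$. In these averages, write $h'=h_0'+(h-h_0)'$ and integrate the second term by parts. This gives

$$P_f(I)\sup_Is_f^2\lesssim\delta_n\sup_I(h')^2\lesssim\int_{I^+}(h_0')^2+\delta_n^{-2}\int_{I^+}(h-h_0)^2+\delta_n^2\sigma^{-4}P_f(I).$$

Sum over $I$ and use (S1). The bound on $J$ follows by (c).

(e) The shift $t$ changes the integral by at most $|t|\,\|f_0''\|_1/\sigma\to0$, so take $t=0$. Let $\tilde s$ equal $s_0$ on $[\sigma_n,T]$, extended continuously by constants. Then $\int|s_0-\tilde s|f_0\lesssim\sigma_n^{a-1}=o(\sigma)$. For any bounded $\phi$,

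$$\Big|\int\phi\,(f-f_0)\Big|\le2\bar\varepsilon\|\phi\|_{L_2(P_0)}+\bar\varepsilon^2\|\phi\|_\infty.$$

For $\phi=s_f\tilde s$ and for $\phi=\tilde s'$, the two norms are $\preceq\sigma_n^{-1}$ and $\preceq\sigma_n^{-2}$. So the right side tends to zero. Up to $o(1)$ at each step,

$$\int s_ff_0'=\int s_f\tilde sf_0=\int\tilde sf'=-\int\tilde s'f=-\int\tilde s'f_0=\mathcal I_0.\qquad∎$$

By Lemma 2(a), the variation of $s_f$ on $[-1,T+1]$ is $\preceq\sigma_n^{-2}$. Suppose that $|y_i-e_i|\le1$. Terms with $e_i>T$ are negligible, so (S4) and (S5) give

$$\sup_{f\in S}\Big|\sum_i\big\{\phi_is_f(y_i)-E[\phi_is_f(y_i)]\big\}\Big|\preceq\sigma_n^{-2}(nE\phi_1^2+1)^{1/2}.\tag{S6}$$

This holds in expectation, and w.o.p. if $|\phi_i|\le C$.

### S.3. Expansion of the integrated likelihood

For $u=\beta-\beta_0$, define

$$\ell(u,f)=\sum_i\log f(e_i-x_i^Tu),\qquad\mathcal M(u)=\int e^{\ell(u,f)}d\Pi(f),\qquad\Phi(u)=\log\int_Se^{\ell(u,f)}d\Pi(f).$$

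A scalar argument $t$ stands for $u=(t,0,\dots,0)$. By (S3), $\Phi$ is $n^2$-Lipschitz. By Lemma 1, $\mathcal M(0)\le2e^{\Phi(0)}$ w.h.p.

When $2<a<4$, the ratio $\underline r_n/\delta_n$ is a negative power of $n$. For $a>12/5$ this holds because $r_n/\delta_n=\gamma_n$. For $a\le12/5$ it holds because $1/a>(a+4)/(5a+4)$. So for $2<a<4$ we can fix $c_*>0$ such that

$$t^*:=n^{-c_*}\delta_n\ge n^{c_*}\underline r_n.$$

**Lemma 3.** *(a) W.h.p., for all $|u|\le\bar\varepsilon$,*

$$\Big|\Phi(u)-\Phi(0)+\frac n2\mathcal I_0u^T\Sigma u\Big|\le L^C\sqrt nR_n|u|+\{o(1)+L^C\gamma_n\}n|u|^2+1.$$

*(b) If $a<4$, then w.h.p. $|\ell(t,f)-\ell(0,f)|\le n^{-c_*/2}K_n$ for all $|t|\le t^*$ and $f\in S$.*

*Proof.* Fix $u$. Let $y_i=e_i-x_i^Tu$, with law $P_u$ and density $p_u$. Convexity gives $d_H(p_u,f_0)\lesssim|u|$. Lemma 2(e) and $Ex=0$ give, uniformly on $S$,

$$E[x_1s_f(y_1)]=\mathcal I_0\Sigma u+o(|u|).\tag{S7}$$

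Next, $P_u(I)\le2P_f(I)+2\int_I(\sqrt{p_u}-\sqrt f)^2$. Sum over the $\preceq K_n$ grid intervals that meet $[-1,T+1]$. By Lemma 2(d),

$$\sum_I\{nP_u(I)+1\}\sup_Is_f^2\preceq nR_n^2+K_n\sigma_n^{-2}\lesssim nR_n^2.\tag{S8}$$

W.o.p., each such $I$ contains at most $2nP_u(I)+L^2$ residuals. Hence $\sup_S\sum_is_f(y_i)^2\preceq nR_n^2$ w.o.p.

(a) The prior of the atoms is continuous, so we may differentiate under the integral:

$$\nabla\Phi(u)=-\sum_ix_i\bar s(y_i).$$

Here $\bar s$ is the average of $s_f$ under the law proportional to $1_Se^{\ell(u,f)}d\Pi$. It depends on the data only through $y_1,\dots,y_n$.

Given these residuals, the $x_i$ are independent with means $\mu(y_i)$, where $\mu(y)=E[x_1\mid y_1=y]$. By Hoeffding's inequality, w.o.p.,

$$\Big|\sum_i\{x_i-\mu(y_i)\}\bar s(y_i)\Big|\preceq\sqrt nR_n.$$

We have $\mu(y)p_u(y)=E_x[x\{f_0(y+x^Tu)-p_u(y)\}]$. The Cauchy–Schwarz inequality then gives

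$$E|\mu(y_1)|^2\lesssim E_xd_H^2(f_0(\cdot+x^Tu),p_u)\lesssim|u|^2.$$

Apply (S6) to the coordinates of $\phi_i=\mu(y_i)$, and use (S7) and $\gamma_n\le R_n$. We obtain, w.o.p.,

$$|\nabla\Phi(u)+n\mathcal I_0\Sigma u|\le L^C\sqrt nR_n+\{o(1)+L^C\gamma_n\}n|u|.\tag{S9}$$

The bound on the failure probability is uniform in $u$. Take an $n^{-3}$-net of the ball $|u|\le\bar\varepsilon$, of polynomial size. By Fubini's theorem and Markov's inequality, w.h.p. (S9) fails on a length of at most $n^{-3}$ along each segment from zero to a net point. Integrate along these segments, and use the Lipschitz bound on the exceptional sets and between net points.

(b) Apply (S4) and (S5) on each grid interval, with $\phi_i=z_i$, and sum. By (S7), (S8) and the Cauchy–Schwarz inequality,

$$E\sup_S|\partial_t\ell(t,f)|\preceq n|t|+R_n\sqrt{nK_n}+\sigma_n^{-2}\sqrt{n\delta_n}\lesssim K_n^2,$$

where the last step uses (S1). Integrate over $|t|\le t^*$ and apply Markov's inequality. ∎

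### S.4. The posterior overfits

Sections S.4–S.6 assume $2<a<4$. Let $P_J$ be $P_0$ conditioned on $J$, and let $N$ be the number of errors in $J$. Define

$$\mathcal O(f)=\sum_{e_i\in J}\{\lambda_f(e_i)-P_J\lambda_f\}.$$

This is the part of the log-likelihood on $J$ that $f$ gains by fitting noise.

**Lemma 4.** *Let $m=\lfloor K_nL^{-C_1}\rfloor$ for a sufficiently large constant $C_1$, and let $S'=\{f\in S:\mathcal O(f)\ge m/20\}$. Then w.h.p.*

$$\int_{S\setminus S'}e^{\ell(0,f)}d\Pi\le e^{-m/60}\mathcal M(0).$$

*Proof.* Condition on which errors lie in $J$ and on the values of the others. We may assume that $N\asymp n$, that $\max_ie_i\le T$, and that each grid interval $I$ contains at most $2nP_0(I)+L^2$ of the errors outside $J$. The errors in $J$ are now i.i.d. from $P_J$. In Steps 1–3, $f\in S$ is fixed and all estimates are uniform in $f$.

*Step 1: many directions for changing the weights.* Let $\mathcal H=\{l:\omega_l\ge c_1/m\}$. By Lemma 2(a,b), for large $C_1$ at most $m/L^2$ cells lie outside $\mathcal H$. For $l\in\mathcal H$, let $\Psi_l$ be the normalized mixture of the components whose atoms lie in the $l$th core. For $b\in\mathbb R^{\mathcal H}$, put $\Delta_b=\sum_lb_l\Psi_l$.

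Choose smooth $0\le\zeta_l\le1$, supported in the $l$th cell and equal to one on its core, with $|\zeta_l''|\lesssim m^2$. By (S2),

$$-\sigma^2\int\Psi_j\zeta_l''=\kappa_l1(j=l)-\Xi_{lj},\qquad\kappa_l\ge c_0^2,\qquad0\le\Xi_{lj}\le\int\Psi_j\zeta_l.$$

The entries of $\Xi$ are at most $1/(m\sigma)$, and its column sums are at most one. So $\sum_{l,j}\Xi_{lj}^2\le1/\sigma=o(m)$, and only $o(m)$ singular values of $\Xi$ exceed $c_0^2/2$.

Take the span of the remaining right singular vectors, and impose $\sum_lb_l=0$ and $\int_J\Delta_b=0$. This leaves a subspace $\mathcal B$ of dimension $d\in[m/2,m]$. For $b\in\mathcal B$,

$$|b|\lesssim\sigma^2\Big\{\sum_l\Big(\int\Delta_b\zeta_l''\Big)^2\Big\}^{1/2}\lesssim\sigma^2m^{3/2}\|\Delta_b/f_0\|_{L_2(P_J)}.\tag{S10}$$

Let $\varphi=(\varphi_1,\dots,\varphi_d)^T$ be an orthonormal basis of $\{\Delta_b/f_0:b\in\mathcal B\}$ in $L_2(P_J)$. Its entries have mean zero. The exponential decay of the kernel gives $\sum_l\Psi_l^2\lesssim m/\sigma$. With (S10), this yields

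$$\sup_J|\varphi|^2\lesssim\sigma^3m^4\preceq n\sqrt{\varepsilon_n},\qquad\text{so that}\qquad\sup_J|\varphi|^2\le n^{1-c}.\tag{S11}$$

*Step 2: moving toward the noise.* Put $Z=N^{-1}\sum_{e_i\in J}\varphi(e_i)$. Choose $b\in\mathcal B$ such that $\Delta_b/f_0=Z^T\varphi/4$ on $J$.

By (S10), each $b_l$ is a linear functional of $Z$ with norm $\lesssim\sigma^2m^{3/2}$. By (S11) and Bernstein's inequality, w.o.p. $\max_l|b_l|\lesssim L\sigma^2m^{3/2}/\sqrt n$. Since $\sigma_n^2K_n^{5/2}=\sqrt n$, we get

$$\max_{l\in\mathcal H}|b_l|/\omega_l\le\eta:=L^C(m/K_n)^{5/2},\tag{S12}$$

where $C$ does not depend on $C_1$. Choose $C_1$ so large that $\eta K_nL^{2C_0+5}=o(m)$. Under (S12), $f+\Delta_b$ is again a mixture (2), and $|\Delta_b|\le\eta f$.

*Step 3: the gain in likelihood.* The variable $N|Z|^2$ has mean $d$ and variance at most $2d+d\sup_J|\varphi|^2/N$. Hence $N|Z|^2=d+o_P(m)$.

Put $Z'=N^{-1}\sum_{e_i\in J}\varphi(e_i)(f_0/f-1)(e_i)$. Bessel's inequality and Lemma 2(c) give $N|EZ'|^2\preceq K_n$ and $NE|Z'-EZ'|^2=o(m)$. Since $NZ^TEZ'$ is centered with variance $N|EZ'|^2$, it follows that $NZ^TZ'=o_P(m)$.

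The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) shows that $N^{-1}\sum_{e_i\in J}\varphi(e_i)\varphi(e_i)^T$ has norm at most $3/2$, except with probability at most $d\exp(-cN/\sup_J|\varphi|^2)$. This tends to zero by (S11). Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain

$$\sum_{e_i\in J}\log\Big(1+\frac{\Delta_b}f(e_i)\Big)\ge\frac N4Z^T(Z+Z')-\Big(\frac3{32}+o(1)\Big)N|Z|^2=\frac{5d}{32}+o_P(m).$$

Outside $J$ we have $|\Delta_b|\le\sigma^{-1}e^{-c_0/\sigma}\le n^{-4}$. So the errors there with $f(e_i)\ge n^{-2}$ contribute $o(1)$.

The other errors lie in the union of the grid intervals that meet $[0,T]\cap\{f<n^{-2}\}$. This union has $P_f$-mass $O(Tn^{-2})$, and hence $P_0$-mass $O(\bar\varepsilon^2)$. It therefore contains at most $K_nL^{2C_0+5}$ errors outside $J$. Each loses at most $2\eta$, for a total of $o(m)$.

Finally, $\mathcal O(f)$ is centered with variance $\preceq K_n$. So, with probability tending to one uniformly in $f$, (S12) holds and

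$$\ell(0,f+\Delta_b)\ge\ell(0,f)+m/14,\qquad|\mathcal O(f)|\le m/1000.\tag{S13}$$

*Step 4: integration over the prior.* Write $e^{\ell(0,f)}=e^{\mathcal O(f)}Q(f)$, and put $Q_0=\int_SQ\,d\Pi$. Under our conditioning, the probability measure $1_SQ\,d\Pi/Q_0$ is nonrandom. Let $\mathcal A$ be the set of $f\in S$ that satisfy (S12) and (S13). By Fubini's theorem, $\int_{\mathcal A}Q\,d\Pi\ge Q_0/2$ w.h.p.

Split $\mathcal A$ according to $\mathcal H$, which takes at most $(m+1)^{m/L^2}=e^{o(m)}$ values. For a given $\mathcal H$, fix $k,\sigma,\theta$, the weights outside the cores in $\mathcal H$, and the relative weights within each of these cores. The remaining variables $(\omega_l)_{l\in\mathcal H}$ have a fixed sum. Their conditional prior density is proportional to $\prod_l\omega_l^{\alpha_{(l)}-1}$, where $\alpha_{(l)}$ is the sum of the Dirichlet parameters in core $l$.

The vector $b$ does not depend on these remaining variables. So $f\mapsto f+\Delta_b$ acts on them as a translation. On $\mathcal A$ it changes their log-density by $O(\eta\bar K)=o(m)$. Changing variables on each piece gives

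$$\mathcal M(0)\ge e^{-o(m)}\int_{\mathcal A}e^{\ell(0,f+\Delta_b)}d\Pi\ge e^{m/15}Q_0.$$

On the other hand, $\int_{S\setminus S'}e^{\ell(0,f)}d\Pi\le e^{m/20}Q_0$ by the definition of $S'$. ∎

### S.5. Overfitting forces large fluctuations

Define $\xi(z)=-q(z)^{-1}\int_{-\infty}^zsq(s)\,ds$ on the support of $q$. By (D), $\xi$ is nonnegative and $C^2$, it vanishes at both endpoints, and $E\xi(z)=\Sigma_{11}$. It satisfies $(\xi q)'=-zq$. This gives the identity of Stein (1986),

$$E[\xi(z)\phi'(z)]=E[z\phi(z)]\quad\text{for Lipschitz }\phi.\tag{S14}$$

The next proof finds a perturbation of the covariates that changes their law little but changes $\Phi$ greatly. It is an infinitesimal form of the perturbation method for fluctuation lower bounds; see Chatterjee (2019).

**Lemma 5.** *Let $n^{-1}\le t_-\le t^*$. Let $\nu_+$ and $\nu_-$ be nonrandom, nonzero finite measures on $[t_-,t^*]$ and $[-t^*,0]$, respectively, and put*

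$$\Gamma=\log\int e^{\Phi(t)}d\nu_+(t)-\log\int e^{\Phi(t)}d\nu_-(t).$$

*For every $A\ge1$,*

$$P(|\Gamma|\le A)\le\frac{L^CA}{\sqrt nR_nt_-}+o(1),$$

*where $C$ does not depend on $A$, $t_-$ or $\nu_\pm$. The same holds with both intervals reflected about zero.*

*Proof.* Define $\Gamma'$ like $\Gamma$, with $S'$ in place of $S$. Lemmas 1, 3(b) and 4 show that, w.h.p.,

$$\int_{S\setminus S'}e^{\ell(t,f)}d\Pi\le e^{-m/70}e^{\Phi(t)}\quad\text{for all }|t|\le t^*.$$

So $|\Gamma-\Gamma'|\le1$ w.h.p. Note that $S'$ depends only on the errors.

*Step 1: a direction shared by all $f\in S'$.* For $y\in J$, put $H(y)=\#\{i:e_i\in[1,y]\}-NP_J[1,y]$. It vanishes at both ends of $J$, so $\mathcal O(f)=-\int_J\lambda_f'H$. Bernstein's inequality and a union bound give, w.o.p.,

$$|H(y)-H(y')|\le L\{n\max(|y-y'|,n^{-1/2})\}^{1/2}\quad\text{for all }y,y'\in J.\tag{S15}$$

Let $\bar H$ be the linear interpolant of $H$ on $m'=\lfloor K_nL^{-C_2}\rfloor$ equal subintervals of $J$. By Lemma 2(c), for large $C_2$,

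$$\Big|\int_J\lambda_f'\bar H\Big|=\Big|\int_J\lambda_f\bar H'\Big|\le L^C\varepsilon_n\sqrt{nm'}\le m/100.$$

Put $D=H-\bar H$. Then $\|D\|_\infty\preceq\sqrt{n\delta_n}=K_n/R_n$. Since $R_n$ is a positive power of $n$, we have $\int_Js_0D=o(m)$. As $s_f=\lambda_f'+s_0$, it follows that

$$-\int_Js_fD\ge m/30\quad\text{for every }f\in S'.\tag{S16}$$

*Step 2: the empirical version.* Put $v=D1_J/f_0$, and divide $J$ into equal intervals $I$ of length $\asymp t^*$. By (S15), the oscillation of $v$ on each is $\preceq\sqrt{nt^*}=n^{-c_*/2}K_n/R_n$. By Bernstein's inequality, w.o.p. each $I$ satisfies

$$\sum_{e_i\in I}\xi(z_i)=n\Sigma_{11}P_0(I)\{1+O(n^{-1/5})\}.$$

If $e_i,y\in I$ and $|t|\le t^*$, then $|s_f(e_i-tz_i)-s_f(y)|$ is at most the variation of $s_f$ on a $Ct^*$-neighborhood of $I$. The sum of these variations is $\preceq\sigma_n^{-2}$. Therefore, w.o.p., for all $f\in S$ and $|t|\le t^*$,

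$$\Big|\frac1n\sum_iv(e_i)\xi(z_i)s_f(e_i-tz_i)-\Sigma_{11}\int_Js_fD\Big|\preceq\frac{K_n}{R_n}\big\{t^*\sigma_n^{-2}+n^{-c}\|s_f\|_{L_1(J)}\big\}.$$

Now $t^*\sigma_n^{-2}=n^{-c_*}R_n$, and $\|s_f\|_{L_1(J)}\preceq R_n$ by Lemma 2(d). So the left side is $o(m)$.

Let $\partial_v=\sum_iv(e_i)\xi(z_i)\,\partial/\partial z_i$. Then

$$\partial_v\ell(t,f)=-t\sum_iv(e_i)\xi(z_i)s_f(e_i-tz_i).$$

For $f\in S'$, (S16) shows that this is at least $ct_-nm$ when $t\in[t_-,t^*]$, and at most zero when $t\in[-t^*,0]$. Averaging over $(t,f)$ gives $\partial_v\Gamma'\ge ct_-nm$.

*Step 3: integration by parts.* Let $\Omega$ be the event that (S15) holds and $\Pi(S')>0$. It depends only on the errors, and it holds w.h.p. On $\Omega$, $\Gamma'$ is Lipschitz in $(z_1,\dots,z_n)$ and $|\partial_v\Gamma'|\le n^C$.

Take a smooth $\chi$ with $|\chi|\le3A$, $0\le\chi'\le1$, and $\chi'=1$ on $[-2A,2A]$. Apply (S14) to each $z_i$, conditionally on the errors:

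$$E[1_\Omega\chi'(\Gamma')\partial_v\Gamma']=E\Big[1_\Omega\chi(\Gamma')\sum_iv(e_i)z_i\Big]\preceq A\sqrt n\,K_n/R_n.$$

By Step 2, the left side is at least $ct_-nm\{P(\Omega,|\Gamma'|\le2A)-o(1)\}$. Since $K_n\preceq m$, the claim follows. For the reflected statement, replace $z$ by $-z$. ∎

### S.6. Approximate stationarity

**Lemma 6.** *Let $0<t_n\le\underline r_n/L$, and fix integers $1\le j_0\le M$. There is a random vector $(\tilde\Phi_j)_{|j|\le M}$ whose law is within $o(1)$, in total variation, of the law of $(\Phi((j_0+j)t_n))_{|j|\le M}$, and which satisfies w.h.p.*

$$\max_j|\tilde\Phi_j-\Phi(jt_n)|\le L^C(1+\gamma_n)nt_n^2.$$

*The constant $C$ does not depend on $t_n$ or $M$.*

*Proof.* Put $t_0=j_0t_n$ and $\hat s=s_01(|t_0s_0|\le c_2)$, for a small constant $c_2$. Define

$$\tilde z_i=z_i+t_0\hat s(e_i)\xi(z_i).$$

Let $\tilde\Phi_j$ be $\Phi(jt_n)$ computed from the pairs $(\tilde z_i,e_i)$. The same function of the pairs $(z_i,e_i-t_0z_i)$ equals $\Phi((j_0+j)t_n)$. So for the first claim it suffices to compare the laws of these two samples.

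*Comparison of laws.* For $|s|\le c_2$, the map $z\mapsto z+s\xi(z)$ is a diffeomorphism of the support of $q$. It transforms $q$ into

$$q-s(\xi q)'+O(s^2)=q(z)\{1+sz+O(s^2)\}.$$

With $h_0=\sqrt{f_0}$, the root densities of the two kinds of pair at $(z,y)$ are therefore

$$\sqrt{q(z)}\,h_0(y)\big\{1+\tfrac12t_0z\hat s(y)+O(t_0^2\hat s(y)^2)\big\}\qquad\text{and}\qquad\sqrt{q(z)}\,h_0(y+t_0z).$$

For large $C$, the region $y\le Ct_0$ contributes $O(t_0^a)$ to their squared $L_2$ distance. On $Ct_0<y\le T$ we have $\hat s=s_0$. Taylor's formula bounds the contribution of this region by a constant times

$$t_0^4\int_{t_0}^\infty\{(h_0'')^2+s_0^4f_0\}\lesssim t_0^a,$$

since $a<4$. The region $y>T$ contributes $o(1/n)$. As $nt_0^a\to0$, the two samples are within $o(1)$ in total variation.

*Comparison of values.* Let $t=jt_n$. For $\vartheta\in[0,1]$, put $y_i=e_i-tz_i-\vartheta tt_0\hat s(e_i)\xi(z_i)$. Then

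$$|\tilde\Phi_j-\Phi(t)|\le|t|t_0\int_0^1\sup_{f\in S}\Big|\sum_i\hat s(e_i)\xi(z_i)s_f(y_i)\Big|\,d\vartheta.$$

Since $E\hat s(e_1)^2\le\mathcal I_0$, (S6) shows that the supremum of the centered sum has expectation $\preceq\sigma_n^{-2}\sqrt n=n\gamma_n$. By Markov's inequality, it remains to show that each summand has mean $O(1)$, uniformly.

Errors outside $[\sigma_n,T]$ contribute $O(\sigma_n^{a-1}/\sigma)=o(1)$ to this mean. On $[\sigma_n,T]$ we have $\hat s=s_0$, and the last term in $y_i$ is $O(t_n^2/\sigma_n)$. The function $s_0f_0=f_0'$ is bounded, and $s_f$ has variation $\preceq\sigma_n^{-2}$. So removing that term changes the mean by at most

$$L^Ct_n^2/\sigma_n^3\le L^C\varepsilon_n/\sigma_n\to0.$$

Up to $o(1)$, what remains is $E_z[\xi(z)\int s_f(y-tz)f_0'(y)\,dy]$. This is bounded by Lemma 2(e). ∎

### S.7. Proofs of the theorems

Let $W_0$ be the prior law of $u=\beta-\beta_0$. By Lemma 1, w.h.p. the posterior of $u$ is within $e^{-K_n}$, in total variation, of the law proportional to $e^{\Phi(u)}dW_0(u)$. This law gives mass at most $2e^{-K_n}$ to $|u|>\bar\varepsilon$. So it suffices to study this law.

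By (B) and the Lipschitz bound, for every $u_*$ in a fixed neighborhood of zero,

$$\int e^\Phi dW_0\gtrsim n^{-2p}e^{\Phi(u_*)}.\tag{S17}$$

**Proof of Theorem 1.** *Upper bound.* As $a\ge5/2$, $\gamma_n$ is a negative power of $n$. For large $C'$, Lemma 3(a) gives, w.h.p.,

$$\Phi(u)\le\Phi(0)-cR_n^2L^{2C'}\quad\text{whenever }r_nL^{C'}\le|u|\le\bar\varepsilon.$$

By (S17) with $u_*=0$, this region has mass at most

$$Cn^{2p}\exp(-cR_n^2L^{2C'})\to0.\tag{S18}$$

*Lower bound for $a\ge4$.* Here $R_n=1$. For large $C'$, Lemma 3(a) gives $|\Phi(u)-\Phi(0)|\le2$ on the ball $|u|\le n^{-1/2}L^{-C'}$, w.h.p. The ball whose radius is smaller by a factor $L$ then has mass $O(L^{-p})$.

*Lower bound for $a<4$.* This part of the argument is valid for all $2<a<4$. Put

$$t_n=\underline r_nL^{-C_4},\qquad A_n=\sqrt nR_nt_nL^{-C_3},$$

where $C_3$ exceeds the constant in Lemma 5. By (S1),

$$\frac{(1+\gamma_n)nt_n^2}{A_n}=L^{C_3}\Big(\frac{t_n}{r_n}+\frac{t_n}{\delta_n}\Big).$$

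So we may choose $C_4\ge1$ such that the error in Lemma 6 is at most $A_n$. Note that $A_n\ge n^c$.

Write $\Phi_j=\Phi(jt_n)$. Fix $M$, and let

$$\mathcal E=\{\Phi_0>\Phi_j+3A_n\ \text{for all }0<|j|\le M\}.$$

For $j_0=1,\dots,M$, Lemma 6 gives

$$P\big(\Phi_{j_0}>\Phi_{j_0+j}\ \text{for all }0<|j|\le M\big)\ge P(\mathcal E)-o(1).$$

The $M$ events on the left are disjoint. Hence $\limsup_nP(\mathcal E)\le1/M$.

By Lemma 5 with point masses, w.h.p. $|\Phi_j-\Phi_0|>3A_n$ for all $0<|j|\le M$. So, with probability at least $1-1/M-o(1)$, some $\Phi_j$ exceeds $\Phi_0+3A_n$. In that case (S17) gives

$$\int e^\Phi dW_0\ge e^{\Phi(0)+2A_n}.\tag{S19}$$

The event (S19) does not involve $M$, and $M$ was arbitrary. So (S19) holds w.h.p.

For large $C'$, Lemma 3(a) gives $\Phi(u)\le\Phi(0)+A_n$ on the ball $|u|\le t_nL^{-C'}$, w.h.p. Therefore, w.h.p.,

$$\Pi\big(|\beta-\beta_0|\le\underline r_nL^{-C_4-C'}\mid\mathcal D_n\big)\le e^{-A_n}+e^{-K_n}.\tag{S20}$$

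For $5/2\le a<4$ we have $\underline r_n=r_n$, which completes the proof. ∎

**Proof of Theorem 2.** Part (i) is (S20).

The Bayes factor in (ii) is $\mathcal M(0)/\int\mathcal M\,dW_0$. We have $\mathcal M\ge e^\Phi$, and w.h.p. $\mathcal M(0)\le2e^{\Phi(0)}$. By (S19), the Bayes factor is at most $2e^{-2A_n}$ w.h.p.

For (iii), the posterior density at $\beta_0$ is the prior density times this Bayes factor. It therefore tends to zero in probability. The set where the posterior density is below $\alpha/(2B)^p$ has posterior mass at most $\alpha$. So the threshold that defines the highest density set of level $1-\alpha$ is at least $\alpha/(2B)^p$. Hence this set excludes $\beta_0$ w.h.p. ∎

**Proof of Theorem 3.** Here $R_n$ is a positive power of $n$. By (S18) and (S20), for large $C$ the two intervals $\pm[r_nL^{-C},r_nL^C]$ together carry all but $\exp(-n^c)$ of the posterior mass of $u$, w.h.p.

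Both intervals lie in $[-t^*,t^*]$. Let $\nu_\pm$ be the restrictions of $W_0$ to them, and apply Lemma 5 with $t_-=r_nL^{-C}$ and $A=R_n$. This gives

$$P(|\Gamma|\le R_n)\le L^{C'}/R_n+o(1)\to0.$$

So w.h.p. one of the two intervals has posterior mass at most $e^{-R_n}+e^{-K_n}$. This proves the first assertion, after decreasing $c$.

Every fixed posterior quantile then lies in the other interval w.h.p. This gives the claims on the median and on equal-tailed intervals. Since $W$ has bounded support, the posterior mean is within $C\exp(-n^c)$ of that interval. ∎
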